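# Transformational Equivalence for Blowfish Privacy with an Optimal Trade-off between Privacy Loss and Database Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformational equivalence turns query answering under a Blowfish policy graph $G$ into query answering under differential privacy, on a database whose records are edges of $G$. Haney, Machanavajjhala and Ding proved it for matrix mechanisms, and later for all mechanisms when $G$ is a tree. On other graphs with $k$ vertices, their reduction for general mechanisms can lose a factor $k-1$ in the privacy parameter $\epsilon$.

We determine the cost of the equivalence for all mechanisms and all connected graphs, taking into account the size of the transformed database. If $N$ records of padding are allowed, a loss of
$$O\left(1+\frac{\log k}{\log(2+\epsilon N/k)}\right)$$
suffices. For $\epsilon\le 1/\log k$ this is optimal for every $N$. Without padding, our transformation is integer valued, runs in polynomial time, treats records independently, and has the minimum possible size up to a constant. On grid policies its loss is independent of the domain size. We also show that any fixed loss between 1 and 3 takes $\Theta(k^2/\epsilon)$ records of padding in the worst case.

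## 1 Introduction

Blowfish privacy [3] lets a data owner list, as the edges of a policy graph, the pairs of values that an adversary should be unable to tell apart. A sparse policy can allow far more accurate answers than differential privacy. To benefit from this without designing new algorithms for each policy, one wants to reuse differentially private ones.

The main theorem of [1] does this for matrix mechanisms. It shows that answering a workload $W$ under policy $G$ has the same error as answering a transformed workload $W_G$ under differential privacy. The error of a matrix mechanism does not depend on the database, so it is harmless there that the transformed database may be fractional or very large.

For general mechanisms both points matter. Many take a multiset of records as input, and the best mechanisms for large workloads have error that grows with the number of records [14]. An equivalence for these mechanisms must control the size of the transformed database along with the privacy loss.

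**Overview of Results.** We allow the database transformation to be randomized, while requiring it to preserve all true answers exactly. The transformed workload is the $W_G$ of [1]. Our main result, Theorem 4.1, gives the optimal trade-off between the loss in $\epsilon$ and the padding. Figure 1 summarizes the bounds.

| Policy graphs | Padding | Loss in $\epsilon$ |
|---|---|---|
| all, through a spanning tree [2] | none | up to $k-1$ |
| all | none | $\Theta(\log k)$ |
| all | $N$ | $\Theta(1+\log k/\log(2+\epsilon N/k))$ |
| all, for $r\in\{1,2,3,5\}$ | $\Theta(k^{1+1/r}/\epsilon)$ | any constant in $(2r-1,2r+1)$ |
| $D$-dimensional grids | none | $O(D\log(2D/\epsilon))$, tight for the planar grid |

Figure 1: Equivalence for all mechanisms. Theorems 4.1 and 6.4 give the conditions for the lower bounds.

**Organization.** We close this section with earlier work. Section 2 fixes notation, and Section 3 defines randomized transformations. Section 4 states the main result. Sections 5 and 6 prove the upper and lower bounds. The remaining proofs are in Appendix A.

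**Related Work.** The closest work is the later version [2] of [1]. It proves the equivalence for all mechanisms on trees and shows that an exact deterministic equivalence fails in general. For other graphs it loses the maximum stretch of a spanning tree. It also explains why random tree embeddings [4] do not repair this: their stretch is small only in expectation. Stable graph algorithms [16] likewise give guarantees in expectation.

Averaging over random trees, as in embeddings of the earth mover distance [4, 5], does give a linear transformation with loss $O(\log k)$, and we do not claim that fact. Its output is fractional. Moreover, every linear transformation loses $\Omega(\log k)$ on the planar grid, by a theorem of Gartland and Ostrovskii [6]. Our unpadded transformation has neither limitation.

We use several known ideas. Random radii and telescoping volume ratios come from [7, 4], and exponential weighting from [8]. Bhaskara et al. [9] shift a database by a large random vector to make a mechanism oblivious, and our padding is in the same spirit. Ball growing and the use of high girth come from the study of spanners [10, 11]. The Fourier comparison in Lemma 5.3 follows a method of Banaszczyk [12].

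## 2 Background and Notation

Throughout, $0<\epsilon\le1$, so $e^\epsilon-1\le2\epsilon$. We write $\log$ for the base 2 logarithm.

### 2.1 Blowfish Privacy

Let $G=(V,E)$ be a connected policy graph with $k=|V|\ge2$. Let $d(u,v)$ be its distance and $B(v,r)$ its closed balls. We fix a root $o$ and write $|v|=d(v,o)$.

If $V$ contains the special vertex $\bot$, which stands for an absent record, then $o=\bot$. Otherwise $o$ is arbitrary. In that case the number of records is public, and as in [1] we may assume that column $o$ of the workload is zero.

A database is thus a vector $x$ of nonnegative integers indexed by $V\setminus\{o\}$. Let $\mathbf 1_v$ be the unit vector at $v$, with $\mathbf 1_o=0$. Databases are *neighbors* if they differ by $\mathbf 1_u-\mathbf 1_v$ for an edge $uv$. A mechanism $M$ is $(\epsilon,\delta,G)$-*Blowfish private* if
$$\Pr[M(x)\in S]\le e^\epsilon\Pr[M(x')\in S]+\delta$$
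for all neighbors $x,x'$ and all events $S$. We omit $\delta$ when it is zero.

### 2.2 Transformed Workloads and Databases

Orient the edges. The matrix $P_G$ has the column $\mathbf 1_u-\mathbf 1_v$ for each edge $e=(u,v)$, and $W_G=WP_G$. A *flow* $f\in\mathbb R^E$ *represents* $x$ if $P_Gf=x$. In that case $W_Gf=Wx$ for every workload $W$.

An integer flow is an ordinary database with $\|f\|_1$ records, each of which is an edge with a direction. Differential privacy for flows is the inequality above, with flows at $\ell_1$ distance at most 1 as neighbors.

For each pair $u,v$, fix the unit flow $\pi(u,v)$ along a shortest path, so that $P_G\pi(u,v)=\mathbf 1_u-\mathbf 1_v$ and $\|\pi(u,v)\|_1=d(u,v)$. The smallest size of a flow representing $x$ is
$$\|x\|_G=\sum_v x_v|v|.$$
The flow $\sum_vx_v\pi(v,o)$ attains this. No flow does better, because $|v|$ changes by at most 1 across an edge.

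## 3 Randomized Transformations

**Definition 3.1.** A *transformation* is a randomized map $L$ from databases to flows such that $L(x)$ always represents $x$. It may depend on $G$ and $\epsilon$, but not on the workload or the mechanism.

- It is *integer* if its values are integer flows.
- It has *loss* $\kappa$ if $M\circ L$ is $(\epsilon,G)$-Blowfish private for every $(\epsilon/\kappa)$-differentially private $M$.
- It has *size* $(A,N)$ if $\mathbb E\|L(x)\|_1\le A\|x\|_G+N$ for all $x$. We call $N$ the *padding*.

A transformation adds no error of its own. In any error measure, the expected error of $M\circ L$ on $(W,x)$ is the average error of $M$ on $(W_G,L(x))$.

Call a positive function $g$ on flows $\alpha$-*smooth* if $g(f)\le e^{\alpha\|f-f'\|_1}g(f')$ for all $f,f'$.

**Lemma 3.1.** *Let $\alpha=\epsilon/\kappa$. If $L$ has loss $\kappa$, then*
$$\mathbb E\,g(L(x))\le e^\epsilon\,\mathbb E\,g(L(x'))\quad\text{for all neighbors }x,x'\text{ and all }\alpha\text{-smooth }g.\tag{1}$$
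*Conversely, an integer transformation satisfying (1) has loss $\kappa$. It also turns $(\alpha,\delta)$-differentially private mechanisms into $(\epsilon,2\kappa\delta,G)$-Blowfish private ones. If all flows produced have size at most $S$, the mechanism need only be defined and private on such flows.*

Every transformation has $\kappa\ge1$, as (1) shows for $g(f)=\exp(\alpha\sum_v|v|(P_Gf)_v)$.

**Example 3.1.** On the $k$-cycle, a deterministic integer transformation has loss at least $k-1$. Indeed, (1) with $g(f)=\exp(\alpha\|f-L(\mathbf 1_v)\|_1)$ gives $\|L(\mathbf 1_u)-L(\mathbf 1_v)\|_1\le\kappa$ for each edge $uv$. If $\kappa<k-1$, this difference must be the unit flow on $uv$. The differences would then sum to a nonzero flow around the cycle, although their sum telescopes to zero.

## 4 Transformational Equivalence

**Theorem 4.1.** *Let $N\ge0$ and*
$$\kappa^*=1+\frac{\log k}{\log(2+\epsilon N/k)}.$$

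*(a) Every connected policy graph on $k$ vertices has an integer transformation with loss $O(\kappa^*)$ and size $(O(\kappa^*),N)$. For $N=0$ there is one that treats records independently, runs in polynomial time, and always satisfies $\|L(x)\|_1\le71\|x\|_G$.*

*(b) In each of the following cases, there is a connected policy graph on $k$ vertices on which every transformation of size $(A,N)$, integer or not, has loss $\Omega(\kappa^*)$:*

1. *$\epsilon\le1/\log k$, with $A$ and $N$ arbitrary;*
2. *$\epsilon N\ge k\log k$ and $A\le\log^2k$;*
3. *$N=0$ and $\epsilon\le1/(16A)$.*

*All implied constants are absolute.*

For constant loss we can locate the thresholds exactly.

**Theorem 4.2.** *Fix $r\in\{1,2,3,5\}$, $\kappa\in(2r-1,2r+1)$ and $A\ge2$. For large $k$, the padding $N$ needed for every connected $k$-vertex graph to have a transformation with loss $\kappa$ and size $(A,N)$ is $\Theta(k^{1+1/r}/\epsilon)$.*

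Theorem 4.1 also compares optimal errors at every database size. Let $\mathrm{OPT}^G_\epsilon(W,S)$ be the infimum, over all $(\epsilon,G)$-Blowfish private mechanisms, of the worst error on databases with $\|x\|_G\le S$. Let $\mathrm{OPT}_\alpha(W_G,S)$ be the infimum, over all $\alpha$-differentially private mechanisms on integer flows, of the worst error on flows of size at most $S$ that represent a database.

**Corollary 4.3.** *There is $\kappa=O(\log k)$ such that, for every workload, error measure and $S$,*
$$\mathrm{OPT}_{2\epsilon}(W_G,S)\le\mathrm{OPT}^G_\epsilon(W,S)\le\mathrm{OPT}_{\epsilon/\kappa}(W_G,71S).$$

**Example 4.1.** Take constant $\epsilon$, and $q$ queries whose coefficients change by at most 1 across each edge. Then $W_G$ has entries in $[-1,1]$. On $S$ records, private multiplicative weights [14] answers it with maximum error $\tilde O(\sqrt S)$, hiding logarithms of $q,k,S,1/\delta$. So $n$ records admit error $\tilde O(\sqrt{n\,\mathrm{diam}(G)})$ under $(\epsilon,\delta,G)$-Blowfish privacy. With a transformation of loss 2, Theorem 4.2 shows that this bound would be at least of order $k$ on some graphs.

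## 5 Upper Bounds

### 5.1 Transformations without Padding

We send each record to the root through random intermediate points. At scales below about $1/\alpha$, moving the record rarely changes these points, and a change has a bounded effect on a smooth function. At larger scales, even a rare change could violate privacy. There we draw an entire route with exponential weights, so that moving the record changes the probabilities of routes only slightly.

**Theorem 5.1.** *Let $0<\alpha\le1/100$. Let $R=2^J$ be the least power of two that is at least $\min\{1/(50\alpha),k\}$, and let*
$$\Gamma=\max_v\frac{|B(v,7R)|}{|B(v,1)|}.$$
*There are random integer flows $F_v$ representing $\mathbf 1_v$, with $\|F_v\|_1\le71|v|$, such that*
$$\mathbb E\,g(F_u)\le\exp\big(C\alpha\ln(R\Gamma)\big)\,\mathbb E\,g(F_v)$$
*for every edge $uv$ and every $\alpha$-smooth $g$. Here $C$ is an absolute constant. The flows can be sampled with $\mathrm{poly}(k)$ arithmetic operations.*

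*Proof.* Note that $2\le R\le2k$ and $\alpha R\le1/25$.

*Routes.* Let $U\ni o$ be a maximal set of vertices with pairwise distances greater than $R$. Every vertex is within distance $R$ of $U$. A *step* joins two distinct points of $U$ at distance at most $3R$.

Any $a,b\in U$ are joined by at most $\lceil d(a,b)/R\rceil$ steps. To see this, mark a shortest path at intervals of $R$, move each mark to a nearest point of $U$, and delete repetitions.

At most $\Gamma$ steps leave any $a\in U$. Indeed, for their endpoints $b$, the balls $B(b,1)$ are disjoint subsets of $B(a,4R)$. Each has at least $|B(b,7R)|/\Gamma\ge|B(a,4R)|/\Gamma$ vertices.

A *route* is a sequence $y=(y_0,\dots,y_m)$ of points of $U$ joined by steps, with $y_m=o$ and $m\ge0$. There are at most $\Gamma^m$ routes with $m$ steps. Define
$$c_v(y)=m+\frac{2d(v,y_0)}R,\qquad \beta=2\ln(4R\Gamma)+2.$$
Call $y$ *admissible for $v$* if $d(v,y_0)\le5R$ and $m\le10|v|/R$.

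Each $v$ has an admissible route $y^*$ with at most $3|v|/R$ steps and $c_v(y^*)\le5|v|/R$. If $|v|\le R$, take $y^*=(o)$. Otherwise start from a point of $U$ nearest to $v$ and use at most $|v|/R+2$ steps.

*Construction.* Put $z_0=v$, and draw the following independently.

- For $i=1,\dots,J$, let $\chi_i(v)=\min\{1,\max\{0,2^{-i}|v|-1\}\}$. With probability $\chi_i(v)$, choose $r$ uniformly from $\{2^i,\dots,2^{i+1}-1\}$ and then $z_i$ uniformly from $B(v,r)$. Otherwise put $z_i=o$.
- Choose an admissible route $y$ with probability proportional to $e^{-\beta c_v(y)}$.

Let $F_v=f(z,y)$, where
$$f(z,y)=\sum_{i=0}^{J-1}\pi(z_i,z_{i+1})+\pi(z_J,y_0)+\sum_{j=0}^{m-1}\pi(y_j,y_{j+1}).$$
This integer flow represents $\mathbf 1_v$. The route can be sampled by dynamic programming over its first point and its number of steps, which is at most $5k$.

*Size.* We always have $d(v,z_i)<2^{i+1}$, and $z_i=o$ when $2^i\ge|v|$. The distances $d(v,z_i)$ with $2^i<|v|$ sum to at most $4|v|$. The route has length at most $3Rm\le30|v|$, so $d(v,y_0)\le31|v|$. The triangle inequality through $v$ gives
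$$\|F_v\|_1\le(8+2+31+30)|v|=71|v|.$$

*Privacy.* Fix an edge $uv$. We replace the laws of $z_0,z_1,\dots,z_J,y$ for $u$ by those for $v$, one coordinate at a time, conditioning on the others. In every intermediate law, $z_i$ is within $2^{i+1}$ of both $u$ and $v$, and $y_0$ is within $5R+1\le6R$ of both.

*Replacing $z_0$.* The flow changes by at most 8 in $\ell_1$. This costs a factor $e^{8\alpha}$.

*Replacing $z_i$ for $i\ge1$.* The two paths meeting at $z_i$ have total length at most $11\cdot2^i$. As $z_i$ varies, $g$ therefore varies by a factor of at most $e^{22\alpha2^i}\le1+44\alpha2^i$. Let $\tau_i$ be the total variation distance between the two laws of $z_i$. The replacement costs a factor of at most $1+44\alpha2^i\tau_i$.

Both $B(u,r)$ and $B(v,r)$ contain $B(v,r-1)$ and lie in $B(v,r+1)$. So their uniform distributions are at total variation distance at most
$$1-\frac{|B(v,r-1)|}{|B(v,r+1)|}\le\ln\frac{|B(v,r+1)|}{|B(v,r-1)|}.$$
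Also $|\chi_i(u)-\chi_i(v)|\le2^{-i}$. Hence
$$\sum_{i=1}^J2^i\tau_i\le J+\sum_{r=2}^{2R-1}\ln\frac{|B(v,r+1)|}{|B(v,r-1)|}\le J+2\ln\Gamma.$$
Together these replacements cost at most $\exp(44\alpha(J+2\ln\Gamma))$.

*Replacing $y$.* If $R\ge k$, the only route is $(o)$ and there is no cost. Otherwise $1/R\le50\alpha$. Fix $z$. For a set $\mathcal S$ of routes, put
$$\nu_v(\mathcal S)=\sum_{y\in\mathcal S}e^{-\beta c_v(y)}g(f(z,y)).$$
Let $\mathcal A_v$ be the set of routes admissible for $v$. Let $\mathcal R$ consist of all routes with $d(v,y_0)\le5R$, and $\mathcal R'$ of all routes with $d(v,y_0)=5R+1$. Then $\mathcal A_u\subseteq\mathcal R\cup\mathcal R'$. For a route in this union, the part of $f(z,y)$ that depends on $y$ has norm at most $(8+3m)R$.

First take $y\in\mathcal R\setminus\mathcal A_v$. Then $m>10|v|/R$, so $m\ge1$ and $c_v(y)-c_v(y^*)\ge m/2$. The route $y^*$ has at most $m$ steps. Thus the two flows differ by at most $22mR$, and their $g$-values by a factor of at most $e^m$. It follows that
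$$\nu_v(\mathcal R\setminus\mathcal A_v)\le\nu_v(\{y^*\})\sum_{m\ge1}\big(\Gamma e^{1-\beta/2}\big)^m\le\frac{\nu_v(\mathcal A_v)}{3R},\tag{2}$$
since $\Gamma e^{1-\beta/2}=1/(4R)$.

Next take $y\in\mathcal R'$, and let $a\in U$ be nearest to $v$. Since $0<d(a,y_0)\le6R+1$, we can prepend between one and seven steps to obtain a route $y'\in\mathcal R$ starting at $a$. The map $y\mapsto y'$ is at most seven-to-one. We have $c_v(y')\le m+9\le c_v(y)-1$. The two flows differ by at most $8R+3R+21R=32R$, so their $g$-values differ by a factor of at most $e^2$. Therefore
$$\nu_v(\mathcal R')\le7e^{2-\beta}\nu_v(\mathcal R)\le\frac{\nu_v(\mathcal R)}{3R}.\tag{3}$$

Since $|c_u-c_v|\le2/R$, inequalities (2) and (3) give
$$\nu_u(\mathcal A_u)\le e^{2\beta/R}\Big(1+\frac1{3R}\Big)^2\nu_v(\mathcal A_v)\le e^{(2\beta+1)/R}\nu_v(\mathcal A_v).$$
The same bound with $g\equiv1$ and with $u,v$ exchanged compares the normalizing constants. So replacing $y$ costs at most $e^{(4\beta+2)/R}\le e^{50\alpha(4\beta+2)}$.

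The logarithm of the product of all the costs is at most
$$\alpha\big(8+44(J+2\ln\Gamma)+50(4\beta+2)\big)=O(\alpha\ln(R\Gamma)).\qquad\square$$

The grid policy of [1] has vertex set $[h]^D$ and joins points at $\ell_1$ distance at most an integer threshold $\theta\ge1$.

**Corollary 5.2.** *Every connected policy graph has a polynomial time integer transformation with loss $O(\log k)$ that treats records independently and satisfies $\|L(x)\|_1\le71\|x\|_G$. On grid policies the loss can be taken to be $O(D\log(2D/\epsilon))$, for all $h$ and $\theta$.*

*Proof.* Let $L(x)$ be the sum of independent flows $F_v$, one for each record. Since $F_o=0$, adding or removing a record is the same as moving one from or to $o$. A translate of a smooth function is smooth. Conditioning on the records that do not move therefore gives (1) whenever $\alpha=\epsilon/\kappa$ and $\kappa\ge\max\{100,C\ln(R\Gamma)\}$. In general $R\Gamma\le2k^2$.

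On a grid, divide each coordinate of the displacement from $v$ by $r$ and round toward zero. This maps $B(v,r)$ into $B(v,1)$ and is at most $(2r)^D$-to-one. Thus $\Gamma\le(14R)^D$ and $\ln(R\Gamma)=O(D\ln(\kappa/\epsilon))$. A sufficiently large constant multiple of $D\log(2D/\epsilon)$ meets the condition on $\kappa$. $\square$

### 5.2 Transformations with Padding

Padding lets us hide the choice between different paths. For positive edge weights $a$, write $\|f\|_a=\sum_ea_e|f_e|$ and $a_{\min}=\min_ea_e$.

**Lemma 5.3.** *Let $H$ be a spanning subgraph of $G$ with positive weights $a$. Suppose that the ends of each edge of $G$ are joined by a walk in $H$ with at most $\ell$ edges and weight at most $b$. Draw $L(x)$ from the integer flows on $H$ that represent $x$, with probability proportional to $e^{-\|f\|_a}$. Then (1) holds whenever $\alpha\ell+2b\le\epsilon$. For any integer flow $f^*$ on $H$ representing $x$,*
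$$\mathbb E\|L(x)\|_1\le\frac{2\|f^*\|_a}{a_{\min}}+2\sum_{e\in H}\frac1{a_e}.$$

*Proof.* Let $x,x'$ be neighbors. Adding the flow of the corresponding walk is a bijection between the flows representing $x$ and those representing $x'$. It changes each weight $e^{-\|f\|_a}$, and hence the normalizing constant, by a factor of at most $e^b$. It changes $g$ by a factor of at most $e^{\alpha\ell}$. This proves (1).

Let $Z_x(a)$ be the normalizing constant. For a scalar $c>0$, put
$$K_c(t)=\sum_{j\in\mathbb Z}e^{-c|j|+\mathrm ijt}=\frac{\sinh c}{\cosh c-\cos t}>0.$$
With $\vartheta$ uniform on $[0,2\pi]^{k-1}$, orthogonality of characters gives
$$Z_x(a)=\mathbb E_\vartheta\Big[e^{-\mathrm i\langle\vartheta,x\rangle}\prod_{e\in H}K_{a_e}\big((P_G^\top\vartheta)_e\big)\Big].$$
For $0<c'<c$, the ratio $K_{c'}(t)/K_c(t)$ is largest at $t=0$. There it equals $\tanh(c/2)/\tanh(c'/2)\le c/c'$.

Put $\lambda=a_{\min}/2$, and let $a-\lambda$ denote the weights $a_e-\lambda$. Taking absolute values inside the expectation gives
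$$Z_x(a-\lambda)\le Z_0(a)\prod_e\frac{a_e}{a_e-\lambda}\le Z_0(a)\exp\Big(2\lambda\sum_e\frac1{a_e}\Big).$$
Translation by $f^*$ gives $Z_x(a)\ge e^{-\|f^*\|_a}Z_0(a)$. Hence
$$\mathbb E\,e^{\lambda\|L(x)\|_1}=\frac{Z_x(a-\lambda)}{Z_x(a)}\le\exp\Big(\|f^*\|_a+2\lambda\sum_e\frac1{a_e}\Big).$$
Jensen's inequality finishes the proof. $\square$

Uniform weights would put an extra factor $\ell$ in the padding. We avoid it with clusters that grow exponentially, so that only a few edges need small weights.

**Theorem 5.4.** *Let $t\ge4$ and $\rho=\max\{1,\log k/\log t\}$. Every connected policy graph has an integer transformation with loss $10\rho$ and size $(26\rho,\ 156tk/\epsilon)$.*

*Proof.* We partition $V$ into clusters. Pick an unclustered vertex, and let $B_j$ be the ball of radius $j$ around it in the graph induced by the unclustered vertices. Take the least $r$ with $|B_{r+1}|\le t|B_r|$, make $Q=B_r$ a cluster, and repeat.

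By minimality, $|B_j|\le t^{j-r}|Q|$ for $j\le r$. In particular $r\le\rho$. Every later cluster adjacent to $Q$ meets $B_{r+1}$, so there are at most $t|Q|$ such clusters.

Let $H$ consist of a breadth-first tree in each cluster and one edge between each pair of adjacent clusters. Put $w=\epsilon/52$. The edges between clusters, of which there are at most $tk$, get weight $w$. In a cluster of radius $r$, an edge from depth $j$ to depth $j-1$ gets weight $w(2^{j-r}+1/\rho)$.

A tree path to a center has at most $\rho$ edges and weight at most $3w$. The ends of an edge of $G$ are joined by at most four such paths and one edge between clusters. So Lemma 5.3 applies with $\ell=5\rho$ and $b=13w=\epsilon/4$, and the loss is $10\rho$.

Replacing each edge of the shortest paths to $o$ by its walk gives $\|f^*\|_a\le13w\|x\|_G$. Also $a_{\min}\ge w/\rho$, and
$$\sum_e\frac1{a_e}\le\frac{tk}w+\sum_Q\frac{|Q|}w\sum_{i\ge0}\Big(\frac2t\Big)^i\le\frac{(t+2)k}w.$$
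The expected size is therefore at most $26\rho\|x\|_G+104(t+2)k/\epsilon$, and $104(t+2)\le156t$. $\square$

## 6 Lower Bounds

The results of this section hold for real valued transformations. We write $\alpha=\epsilon/\kappa$ throughout.

### 6.1 General Policy Graphs

When $G$ has no short cycles, the flow on one edge can be probed with low sensitivity by looking at the other edges.

**Lemma 6.1.** *Suppose $G$ has girth at least $s+1$, and let $e=(u,v)$. There are a function $\psi_e$ on $V$ with $\psi_e(o)=0$ and $\psi_e(u)-\psi_e(v)=1$, and a linear functional $Y_e$, such that*
$$Y_e(f)=\langle\psi_e,P_Gf\rangle-f_e,\qquad|Y_e(f)|\le\|f\|_1/s.$$

*Proof.* Let $\varphi(w)=\min\{s,d_{G-e}(v,w)\}$ and $\psi_e=(\varphi-\varphi(o))/s$. The girth assumption gives $\varphi(u)=s$. In the formula for $Y_e$, the coefficient of $f_e$ is zero, and every other coefficient is at most $1/s$ in absolute value. $\square$

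Consequently $\xi\circ Y_e$ is $\alpha$-smooth whenever $\ln\xi$ is $s\alpha$-Lipschitz on $\mathbb R$.

**Theorem 6.2.** *Suppose $G$ has girth at least $s+1$ and $|E|>k$. Let $L$ have loss $\kappa\le s/(1+\eta)$, where $0<\eta\le1$. Then some database with all entries at most $\lceil1/\epsilon\rceil$ satisfies*
$$\mathbb E\|L(x)\|_1\ge\frac{\eta(|E|-k)}{228\,\epsilon}.$$

*Proof.* Put $b=\lceil1/\epsilon\rceil$ and $\lambda=(1+\eta)\epsilon$. Then $\lambda\le s\alpha$ and $\lambda b\le4$. Let $S$ be the maximum of $\mathbb E\|L(x)\|_1$ over databases with entries in $\{0,b\}$.

Average over these databases and over the edges not incident to $o$. This yields such an edge $e=(u,v)$, and a setting of the entries outside $\{u,v\}$, for which the four remaining values of $\mathbb E|L(x)_e|$ sum to at most $4S/(|E|-k)$. Among these four databases, let $x$ have $(x_u,x_v)=(0,b)$ and let $x'$ have $(x'_u,x'_v)=(b,0)$. Then
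$$\sigma:=\mathbb E|L(x)_e|+\mathbb E|L(x')_e|\le\frac{4S}{|E|-k}.$$

Let $\mathrm{clip}$ denote truncation to $[0,b]$, and consider the $\alpha$-smooth function
$$g(f)=\exp\big(\lambda\,\mathrm{clip}(Y_e(f)-\langle\psi_e,x\rangle)\big).$$
On flows representing $x'$, the argument of $\mathrm{clip}$ is $b-f_e$. Jensen's inequality gives $\mathbb E\,g(L(x'))\ge e^{\lambda(b-\sigma)}$. On flows representing $x$, the argument is $-f_e$. Convexity gives $g(f)\le1+e^{\lambda b}|f_e|/b$ there, so $\mathbb E\,g(L(x))\le e^{55\epsilon\sigma}$.

The two databases are $b$ moves apart, so (1) yields $\lambda(b-\sigma)\le\epsilon b+55\epsilon\sigma$. Hence $\eta\le\eta\epsilon b\le57\epsilon\sigma$, which gives the bound on $S$. $\square$

The next bound uses databases with a single record. For small $\epsilon$ it is independent of $A$.

**Theorem 6.3.** *Suppose $G$ has girth at least $s+1$, diameter at most $s$, and $|E|\ge2k$. Let $L$ have loss $\kappa$ and size $(A,N)$.*

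*(a) If $\epsilon s\le1$, then $\kappa/s+\epsilon N/|E|\ge1/22$.*

*(b) If $N=0$, then $\kappa/s+\epsilon A\ge1/8$.*

*Proof.* Put $\lambda=s\alpha$, so that $\epsilon/\lambda=\kappa/s$. For $w\in V$, let
$$f^w=L(\mathbf 1_w),\qquad Y_e^w=Y_e(f^w)=\psi_e(w)-f_e^w,\qquad T_e^w=1/\lambda+\mathbb E|Y_e^w|.$$
The net outflow of $f^w$ at $w$ is 1 for $w\ne o$ and 0 for $w=o$. Grouping terms by vertex gives $\sum_{e=(u,v)}\mathbb E(f_e^u-f_e^v)=k-1$. Therefore
$$\sum_{e=(u,v)}(\mathbb EY_e^u-\mathbb EY_e^v)=|E|-k+1\ge|E|/2.\tag{4}$$

The functions $\xi_\pm(y)=1/\lambda+\max\{\pm y,0\}$ have $\lambda$-Lipschitz logarithms. By (1),
$$\mathbb E\xi_+(Y_e^u)-\mathbb E\xi_+(Y_e^v)\le2\epsilon T_e^v,\qquad\mathbb E\xi_-(Y_e^v)-\mathbb E\xi_-(Y_e^u)\le2\epsilon T_e^u.$$
Add these, use $\xi_+(y)-\xi_-(y)=y$, and compare with (4):
$$|E|/4\le\epsilon\sum_{e=(u,v)}(T_e^u+T_e^v).\tag{5}$$

For (a), apply (1) with $\xi(y)=1/\lambda+|y|$ along a shortest path from $w$ to $o$. This gives
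$$T_e^w\le\exp(\epsilon s)\,T_e^o\le2.75\,\big(1/\lambda+\mathbb E|f_e^o|\big).$$
Since $\mathbb E\|f^o\|_1\le N$, inequality (5) becomes $1/4\le5.5(\kappa/s+\epsilon N/|E|)$.

For (b), Lemma 6.1 gives $\mathbb E|Y_e^w|\le A|w|/s\le A$. So (5) becomes $1/4\le2(\kappa/s+\epsilon A)$. $\square$

### 6.2 The Planar Grid

Gartland and Ostrovskii [6, Theorem 1.1] prove that embedding the transportation cost space of the $r\times r$ grid into $L_1$ requires distortion $\Omega(\log r)$. That space consists of the real vectors on the grid with sum zero, normed by the least $\ell_1$ norm of a flow with that divergence. We use this to show that the logarithm in the grid bound of Corollary 5.2 is necessary.

**Theorem 6.4.** *On the $h\times h$ grid with $\theta=1$, let $L$ always satisfy $\|L(x)\|_1\le A\|x\|_G$. Then its loss is at least $c\log r-4A$, where $r=\min\{h,\lfloor1/\epsilon\rfloor\}$ and $c>0$ is absolute.*

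*Proof.* Let $Q$ be an $r\times r$ subgrid containing $o$. For $v\in Q$ we have $\|L(\mathbf 1_v)\|_1\le2Ar$. Put $\mu_v=\mathbb EL(\mathbf 1_v)$.

For $\omega\in[-1,1]^E$, the function $g(f)=1+\alpha\max\{0,\langle\omega,f\rangle+2Ar\}$ is $\alpha$-smooth. On these flows it is affine and at most $1+4A\alpha r$. For an edge $uv$ of $Q$, inequality (1) gives
$$\alpha\langle\omega,\mu_u-\mu_v\rangle\le2\epsilon(1+4A\alpha r).$$
Hence $\|\mu_u-\mu_v\|_1\le2\kappa+8A$.

The linear map $x\mapsto\sum_vx_v\mu_v$ therefore expands the transportation norm of $Q$ by at most $2\kappa+8A$. It does not contract that norm, since its value is a flow with divergence $x$ and $Q$ is isometric in $G$. The cited theorem gives $2\kappa+8A=\Omega(\log r)$. $\square$

## 7 Conclusions

Every differentially private mechanism for $W_G$ can be used under the policy $G$, on an integer database of essentially minimum size, at a logarithmic loss in $\epsilon$. On the worst graphs a constant loss requires $k^{1+\Omega(1)}/\epsilon$ records of padding, and Theorem 4.1 gives the trade-off in between.

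Three questions remain. For $\epsilon>1/\log k$ and $\epsilon N<k\log k$, our bounds can differ by a factor $O(\log\log k)$. We have not given an efficient sampler for the padded transformations. Finally, our lower bounds concern transformations that, like the one in [1], do not depend on the workload.

## References

[1] S. Haney, A. Machanavajjhala, and B. Ding. Answering query workloads with optimal error under Blowfish privacy. Manuscript, 2014.

[2] S. Haney, A. Machanavajjhala, and B. Ding. Design of policy-aware differentially private algorithms. PVLDB, 2015. arXiv:1404.3722.

[3] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In SIGMOD, 2014.

[4] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. In STOC, 2003.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. In STOC, 2002.

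[6] C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

[7] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. In SODA, 2001.

[8] F. McSherry and K. Talwar. Mechanism design via differential privacy. In FOCS, 2007.

[9] A. Bhaskara, D. Dadush, R. Krishnaswamy, and K. Talwar. Unconditional differentially private mechanisms for linear queries. In STOC, 2012.

[10] D. Peleg and A. Schäffer. Graph spanners. Journal of Graph Theory, 1989.

[11] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. Discrete & Computational Geometry, 1993.

[12] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. Mathematische Annalen, 1993.

[13] C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

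[14] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In FOCS, 2010.

[15] C. Benson. Minimal regular graphs of girths eight and twelve. Canadian Journal of Mathematics, 1966.

[16] S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. In FOCS, 2023.

## A Omitted Proofs

**Proof of Lemma 3.1.** Let $g$ be $\alpha$-smooth and $T>0$. The function $p=\min\{g,T\}/(2T)$ is $\alpha$-smooth and at most $1/2$. For neighboring flows with $p(f')\le p(f)$,
$$\frac{1-p(f')}{1-p(f)}\le1+\frac{p(f)-p(f')}{p(f)}\le2-e^{-\alpha}\le e^\alpha.$$
So releasing a bit that equals 1 with probability $p(f)$ is $\alpha$-differentially private. If $L$ has loss $\kappa$, then (1) holds for $\min\{g,T\}$. Now let $T\to\infty$.

Conversely, let $M$ be $(\alpha,\delta)$-differentially private on integer flows, with $\delta\ge0$. Let $p(f)$ be the probability that $M(f)$ lies in a given event, and put $c=\delta/(e^\alpha-1)$. Then $p+c$ is $\alpha$-smooth or identically zero. By (1),
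$$\mathbb E\,p(L(x))\le e^\epsilon\,\mathbb E\,p(L(x'))+c(e^\epsilon-1),$$
and $c(e^\epsilon-1)\le2\kappa\delta$.

Suppose $M$ is defined only on flows of size at most $S$. Any two such flows are joined by a shortest lattice path within this set, obtained by first taking the steps that reduce the size. So $\ln(p+c)$ is $\alpha$-Lipschitz on the set, unless $p+c$ vanishes. Like any real Lipschitz function, it extends to all flows with the same constant, and the argument is unchanged. $\square$

The next lemma is Erdős's deletion argument, with a diameter bound added.

**Lemma A.1.** *If $\gamma\ge3$ is an integer and $k^{1/\gamma}\ge2$, there is a connected graph on $k$ vertices with girth at least $\gamma$, diameter at most $\gamma-2$, and at least $k^{1+1/\gamma}/4$ edges.*

*Proof.* Include each edge independently with probability $k^{1/\gamma-1}$. Since $k\ge8$, the expected number of edges is at least $\frac7{16}k^{1+1/\gamma}$. The expected number of cycles shorter than $\gamma$ is at most $\sum_{3\le j<\gamma}k^{j/\gamma}/6\le k/6$. For some outcome, deleting an edge from each such cycle leaves at least $k^{1+1/\gamma}/4$ edges.

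Now repeatedly join two vertices at distance at least $\gamma-1$, possibly infinite, until no such pair remains. This keeps the girth at least $\gamma$. $\square$

**Proof of Theorem 4.1.** (a) If $\epsilon N/k<624$, then $\kappa^*=\Theta(\log k)$ and Corollary 5.2 applies. Otherwise use Theorem 5.4 with $t=\epsilon N/(156k)\ge4$, for which $\rho=O(\kappa^*)$.

(b) Put $t=2+\epsilon N/k$ and $\gamma=\lfloor\log k/\log(3000t^3)\rfloor$. If $\gamma<3$, then $\kappa^*=O(1)$, and the bound $\kappa\ge1$ suffices.

Otherwise take the graph of Lemma A.1 and put $s=\gamma-1$. Then $|E|\ge750t^3k$, the diameter is at most $s\le\log k$, and $s=\Omega(\kappa^*)$.

In case 1, Theorem 6.3(a) gives $\kappa/s\ge1/22-1/750$. In case 3, Theorem 6.3(b) gives $\kappa/s\ge1/16$.

In case 2 we have $t\ge\log k$. The databases of Theorem 6.2 satisfy $\|x\|_G\le2k\log k/\epsilon$. Their expected transformed size is therefore at most
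$$\frac{(2\log^3k+t)k}\epsilon\le\frac{3t^3k}\epsilon<\frac{|E|-k}{228\,\epsilon}.$$
Theorem 6.2 with $\eta=1$ gives $\kappa>s/2$. $\square$

**Proof of Theorem 4.2.** Every $k$-vertex graph has a spanning subgraph with at most $k^{1+1/r}+k$ edges in which the ends of each original edge are at distance at most $\ell=2r-1$ [11]. Add a breadth-first tree rooted at $o$ to obtain $H$, which has at most $3k^{1+1/r}$ edges.

Choose a constant $\eta\in(0,1]$ with $(1+\eta)\ell\le\kappa$, and give each edge of $H$ the weight $\eta\epsilon/(4\ell)$. Then $b=\eta\epsilon/4$, and
$$\alpha\ell+2b\le\frac\epsilon{1+\eta}+\frac{\eta\epsilon}2\le\epsilon.$$
Lemma 5.3, with $f^*$ on the tree, gives loss $\kappa$ and size $(2,\ 48rk^{1+1/r}/(\eta\epsilon))$. This part holds for every $r\ge1$.

For $r=1,2,3,5$ there are $k$-vertex graphs with girth at least $2r+2$ and $\Omega(k^{1+1/r})$ edges. These are the complete bipartite graphs and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons [15], with isolated vertices added. Adding edges as in Lemma A.1 makes them connected with diameter at most $2r$.

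Apply Theorem 6.2 with $s=2r+1$ and $\eta=\min\{1,s/\kappa-1\}>0$. Its databases have $\|x\|_G\le4rk/\epsilon$, so
$$N\ge\frac{\eta(|E|-k)}{228\,\epsilon}-\frac{4Ark}\epsilon=\Omega\big(k^{1+1/r}/\epsilon\big).\qquad\square$$

**Proof of Corollary 4.3.** For the right inequality, compose a mechanism for $W_G$ with the transformation of Corollary 5.2.

For the left inequality, let $M$ be $(\epsilon,G)$-Blowfish private, and let the integer flows $f,f'$ represent databases $x,x'$. Decompose $f-f'$ into cycles and into paths that run from vertices with a surplus to vertices with a deficit. Moving one record along each path joins $x$ to $x'$ in at most $\|f-f'\|_1$ moves. So, on flows that represent databases, the output probabilities of $M\circ P_G$ differ by a factor of at most $e^{\epsilon\|f-f'\|_1}$.

By [13], a mechanism satisfying such a bound on a subset of a metric space extends to the whole space with parameter $2\epsilon$, keeping its output distributions on the subset. Since $W_Gf=Wx$ and $\|x\|_G\le\|f\|_1$, this extension has the required error. $\square$
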